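# The Gradual Learning Algorithm Stalls on Almost All Large Random Languages with Binary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gradual Learning Algorithm (GLA) for Optimality Theory fails on some constructed languages, but succeeds on 99.5% of small randomly generated ones. This article proves that for large random languages the situation is reversed. Take N binary constraints with independent random marks, boundedly many candidates per input, and a number of inputs polynomially related to N. With probability tending to 1, the GLA does not reach a correct grammar within exp(N^γ) data, for a constant γ > 0. Constraint Demotion with permuting ties needs only polynomially many data on average. A second theorem concerns languages in which many inputs are governed only by a few narrowly applicable constraints each. Adding enough irrelevant random constraints to such a language keeps the GLA from ever doing appreciably better than chance on those inputs.

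*Keywords:* learnability, Optimality Theory, Gradual Learning Algorithm, random languages

## 1 The Question: Does an Algorithm Learn Typical Languages?

A learner in Optimality Theory (OT; Prince and Smolensky 1993/2004) receives input-output pairs generated by a total ranking of constraints, and has to find a ranking that reproduces them. One counterexample shows that a learning algorithm is incorrect. Whether the algorithm remains usable depends on how common such examples are.

Boersma (2009) addresses this with random languages of up to 20 constraints and 20 inputs. Error-Driven Constraint Demotion (EDCD) with mark-pooling ties learns only 31% of them, and he concludes that it needs repair. For the Gradual Learning Algorithm (GLA; Boersma 1997, Boersma and Hayes 2001) he reports 99.5% (his footnote 2, citing Boersma and Pater 2008). This suggests that the known failures of the GLA (Pater 2008) are exceptional.

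This article asks what happens when the languages grow. The model is (1). With π = 1/2 it is the binary case of Boersma's procedure.

(1) *Random languages with binary constraints*

1. The target ranking is C₁ ≫ C₂ ≫ … ≫ C_N.
2. There are M inputs. Input i has K_i candidates, where 2 ≤ K_i ≤ K.
3. Every cell of every tableau independently receives one mark with probability π, and no mark otherwise.
4. The *winner* for an input is its optimal candidate under the target ranking.

At the sizes considered below, the probability that two candidates of an input have identical marks tends to 0. In that event a winner is drawn at random from the optimal candidates.

## 2 An Algorithm That Always Succeeds

Boersma's Variationist EDCD evaluates each input under a random total refinement of its stratified hierarchy, following Anttila's (1997) interpretation of ties. Starting from one stratum, it makes at most N(N − 1)/2 errors (Tesar and Smolensky 1998, Boersma 2009).

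Its waiting times are easy to bound. Suppose that under some refinement a candidate o beats the winner for input i. The highest stratum that distinguishes the two then contains a constraint that prefers o. With probability at least 1/N, that constraint comes first in its stratum. If inputs are drawn uniformly, the next error therefore arrives within MN data on average. Every nonvarying OT language is thus learned from at most MN³/2 data on average, so the languages of this article are not intrinsically hard.

## 3 The Problem: An Algorithm That Almost Always Stalls

The GLA keeps a *ranking value* θ_c for each constraint c. All values start out equal, say at 0, and I measure them in units of the plasticity.

(2) *One step of the GLA*

1. The learner receives a uniformly chosen input with its winner.
2. She adds independent Gaussian noise with standard deviation ν to each θ_c, sorts the constraints by these noisy values, and computes her own output.
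3. If her output is not the winner, she raises every constraint that prefers the winner by 1, and lowers every constraint that prefers her output by 1.

(3) THEOREM 1. *Fix 0 < π < 1, K ≥ 2, ν > 0, and a ≥ 1. There is a γ > 0 with the following property. Let N → ∞ with N^{1/a} ≤ M ≤ N^a, and run (2) on a language drawn from (1). With probability tending to 1, every grammar that the learner holds during the first exp(N^γ) steps has an expected number of wrongly mapped inputs of at least γ ln N. This holds whether the grammar is tested with noise ν, or without noise and with permuting ties.*

The probability is over the language, the data, and the noise during learning. The expectation is over the random ranking used in testing.

To compare this with the simulations, raise Boersma's upper limits on N and M from 20 to n. One fifth of his languages have binary constraints, and almost all of them satisfy √n ≤ N, M ≤ n. For any amount of data polynomial in n, the GLA's success rate on this fifth tends to 0. Its overall success rate is therefore asymptotically at most 80%.

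Theorem 1 is proved in section 6.

## 4 How Bad Can It Get?

Theorem 1 concerns a few inputs and a very long but finite time. When constraints differ in generality, failure can be both extensive and permanent. Call a constraint *active* in a tableau if it does not give all candidates the same number of marks.

(4) THEOREM 2. *For all K ≥ 2, V ≥ 1, and ε > 0 there is a Q with the following property. Take any nonvarying OT language with M inputs and 2 ≤ K_i ≤ K. Let S be a set of its constraints such that each member is active in at most Δ tableaux, and at most Δ members are active in any tableau. Let J be a set of inputs in whose tableaux only members of S are active.*

*Add n constraints at the bottom of the target ranking, with violation numbers drawn independently and uniformly from {0, …, V}. Suppose that n ≥ QM and |J| ≥ Q(Δ³ + ln n). Then, with probability at least 1 − ε over the added constraints, every grammar that the GLA can reach from equal ranking values has an expected accuracy on J of at most*

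 ε + (1/|J|) Σ_{i∈J} 1/K_i.

*This holds for every order of the data, every schedule of nonnegative plasticities, and every noise level ν ≥ 0 (with permuting ties if ν = 0).*

For instance, let each of M inputs have two candidates and one private constraint, which prefers the winner. Every ranking of these constraints is correct. For large M, adding QM irrelevant constraints leaves the language unchanged, but keeps the GLA's accuracy at or below 1/2 + ε forever.

*Proof.* A *pair* e consists of an input and one of its losing candidates. Give a constraint the sign +1, 0, or −1 on e according to whether it prefers the winner, neither, or the loser. In every reachable grammar there are weights α_e ≥ 0 such that each θ_c is the α-weighted sum of the signs of c. Let A_i be the total weight on the pairs of input i, and let R = (Σ_i A_i²)^{1/2}.

*Many added constraints are high.* For fixed α, the value of a random added constraint is a sum X = Σ_i X_i of independent terms. Each X_i is symmetric about 0, as one sees by replacing every violation number v by V − v. Also |X_i| ≤ A_i, with equality with probability at least (V + 1)^{−K}. Hence E X² ≥ (V + 1)^{−K}R² and E X⁴ ≤ 3R⁴. By the Paley–Zygmund inequality and symmetry, P(X ≥ bR) ≥ 2b for some b > 0 that depends only on K and V.

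These events are halfspaces in the space of sign vectors, whose dimension is at most KM. By the theorem of Vapnik and Chervonenkis (1971), a sample whose size is a sufficiently large multiple of the dimension estimates all halfspace probabilities to within b, with probability at least 1 − ε/2. In that event, for all α simultaneously, at least bn added constraints have value at least bR.

*Few members of S are high.* By the Cauchy–Schwarz inequality, Σ_{c∈S} θ_c² ≤ Δ²R². So at most Δ²/b² members of S have value above bR. They are active in at most Δ³/b² ≤ ε|J|/4 tableaux, if Q is large.

Choose D with K²2^{−D} ≤ ε/4, and take any other input in J. Each member of S that is active there has a value no greater than those of bn added constraints. It therefore outranks the Dth highest added constraint with probability at most D/(bn). Except with probability ΔD/(bn) ≤ ε/4, the learner's output is thus a survivor of the D highest added constraints.

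*The added constraints perform at chance.* Fix an ordered list of D added constraints. The winner for i survives this list with probability at most 1/K_i + K²2^{−D}, independently for different i. By Hoeffding's inequality, the fraction of winners in J that survive exceeds its mean by ε/4 with probability at most exp(−ε²|J|/8). Summed over at most n^D lists, this is at most ε/2 for large Q. The four terms ε/4 give the theorem. ∎

## 5 The Cause: Pooling Marks across Tableaux

Boersma traces the failure of EDCD to the pooling of marks across constraints. The GLA pools in the other direction, across tableaux. In (5), W means that a constraint prefers the winner and L that it prefers the loser.

(5) *Ranking values after one error on each of four pairs*

| | pair 1 | pair 2 | pair 3 | pair 4 | value |
|---|---|---|---|---|---|
| first constraint | W | | | | 1 |
| second constraint | W | W | W | L | 2 |

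Only the first constraint may be ranked on top, but the GLA prefers the second. It lets W's compensate for L's, which strict domination does not.

In a random language, the highest constraints of the target leave a *residue* of about ln N undecided inputs. The residue is too large for any constraint to have a W on all of it. It is also so small that the next constraint of the target does not stand out among the others. The highest values then go to constraints like the second one in (5). When such a constraint has been lowered, another of the same kind takes its place.

The difficulty is that the learner's errors depend on the constraints, and might come to single out a useful one. The proof handles this by first running the learner without the useful constraints, and then showing that restoring them changes nothing.

## 6 The Proof

Write ℓ = ln N, p = π(1 − π), q = 1 − 2p, and κ = min(π, 1 − π)^K. Implicit constants depend only on π, K, ν, and a. Throughout, N is large, and "w.h.p." means with probability 1 − o(1).

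A *column* v lists all the marks of one constraint, with v(o) ∈ {0, 1} the mark of candidate o. A *block* is the part of a column that lies in one tableau. Under the distribution P of a random column, blocks are independent and each has probability at least κ. The *best block* marks all losers and not the winner.

Let y_e(v) be 0, 1, or 2 according to whether v is W, neutral, or L on the pair e. For weights α_e ≥ 0, define

 Y_α(v) = Σ_e α_e y_e(v) and F_α(x) = P(Y_α ≤ x).

If α_e counts the errors on e, and A is the total number of errors, then constraint c with column v_c has

(6) θ_c = A − Y_α(v_c).

### 6.1 The Residue

Let n_k(i) be the number of candidates of input i that survive C₁, …, C_k. Let U_k count the inputs with n_k(i) ≥ 2, and put u_k = E U_k. An input with n ≥ 2 survivors is decided by the next constraint with probability n(1 − π)π^{n−1}, which lies between κ and 1/2. Hence

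(7) u_k/2 ≤ u_{k+1} ≤ (1 − κ)u_k.

We have P(n_k(i) ≥ 2) ≥ κq^k, since the first constraint may leave exactly two candidates, which may then keep tying. Three survivors must tie on all k constraints. With ρ = (π³ + (1 − π)³)/q < 1, it follows that

(8) P(n_k(i) ≥ 3) ≤ O(ρ^k) P(n_k(i) ≥ 2).

Let h and j be the last depths with u_h ≥ ℓ¹³ and u_j ≥ ℓ. By (7) and the bounds on M, both are Θ(ℓ), and u_h < 2ℓ¹³ and u_j < 2ℓ. Chernoff's bound and (8) give the following w.h.p.

(9) U_k ≤ 2u_k for all k ≤ h. The number m = U_j lies between 0.9ℓ and 2.1ℓ. Each of these m inputs has exactly two survivors at depth j.

Call C₁, …, C_j the *head* and the other constraints the *tail*. The m inputs are *residual*. The winner and the other survivor of a residual input form a *residual pair*. All head constraints are neutral on it, so that (10) holds under any ranking.

(10) If the highest tail constraint is L on a residual pair, the output for that input is wrong.

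In the *null model*, all columns are drawn as in (1), but the winner of each residual input is chosen from its survivors by an independent fair draw. The other winners are determined by the head as before.

(11) LEMMA 1. *Given a head that satisfies (9), the true model and the null model can be coupled so that w.h.p. they coincide up to a reordering of the tail.*

*Proof.* In the true model the residual winners are uniform by symmetry. Draw them first, and then draw the tail columns in order. Given the winners and the earlier columns, the next column has density Λ(v) = Π_e (2 − y_e(v)) relative to P, where e ranges over the residual pairs not yet decided. After r = ⌈ℓ⌉ columns all pairs are decided, except with probability at most mq^r = o(1). The later columns are then independent draws from P.

Reorder the tail into r groups, each of size at least n′ = ⌊(N − j)/r⌋. Put the kth column at a random place in the kth group, for k ≤ r, and fill the other places with later columns. The conditional density of a group, relative to independent draws from P, is the average of Λ over its members.

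Under the law with density Λ, each undecided pair gets a W with probability 2p ≤ 1/2. By Hoeffding's inequality, Λ ≤ 2^{0.6m} ≤ N^{0.88} except with probability exp(−0.02m). Split Λ into its parts on {Λ ≤ N^{0.88}} and on the complement. Under P, the first part has variance at most N^{0.88}, and the second has mean at most exp(−0.02m). The group is therefore within total variation distance (N^{0.88}/n′)^{1/2} + exp(−0.02m) of independent draws.

Replace the groups by independent draws, from the last to the first. The total cost is r times this distance, which is o(1). ∎

The GLA treats all constraints alike. Any w.h.p. statement that does not refer to the target order within the tail therefore transfers between the two models.

### 6.2 High Constraints Are Rarely Useful

Fix a head satisfying (9) and a choice of residual winners. For a small constant η > 0, put g = ⌊ηℓ⌋. Call a column *sound* if it is L on fewer than g residual pairs, and *unsound* otherwise. I apply these words to tail constraints only.

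(12) LEMMA 2. *If η is small enough and s = ⌊N^{η/31}⌋, then for all α ≥ 0 and all x,*

 P(sound and Y_α ≤ x) ≤ s^{−30}(F_α(x) + 1/N).

*Proof.* Let A_i be the total weight on input i. This input contributes between 0 and 2A_i to Y_α, and contributes 0 under the best block. For each residual input choose a pair of maximal weight. Call the input *slack* for v if v is not W on that pair. A slack input contributes at least A_i/K.

Residual inputs fail to be slack independently with probability p, and p^m ≤ 4^{−0.9ℓ} ≤ N^{−1.24}. So for a small constant ζ > 0, the columns with fewer than ζm slack inputs have probability at most N^{−1.1}. Let G be the set of sound columns with Y_α ≤ x and at least ζm slack inputs.

For v ∈ G, choose any f = (2K + 1)g slack inputs and sort them by A_i. (We take η so small that f ≤ ζm.) In the g lightest, replace the block by the one that marks only the winner. In the other 2Kg, replace it by the best block. If A* is the largest weight among the g lightest, the first change raises Y_α by at most 2gA*. The second lowers it by at least 2Kg·A*/K = 2gA*. So the new column v′ also has Y_α ≤ x.

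Each v allows at least (ζm/f)^f choices. Conversely, fix v′. It is L on at most 2g residual pairs, so the light inputs can be chosen in at most 4^g ways. The others can be chosen in at most (3m/(2Kg))^{2Kg} ways. The columns that agree with v′ outside these f inputs have total probability at most κ^{−f}P(v′). Counting both ways gives

 P(G) ≤ (f/(ζm))^f · 4^g (3m/(2Kg))^{2Kg} κ^{−f} F_α(x) = (Γg/m)^g F_α(x),

where Γ depends only on K, κ, and ζ. For small η we have Γg/m ≤ 1/3, and 3^{−g} ≤ s^{−30}. Finally, N^{−1.1} ≤ s^{−30}/N if η ≤ 0.1. ∎

Fix such an η below 1/a, so that s < M, and put T = exp(s). W.h.p. all noise terms in the first T steps have absolute value at most s, because 2NT exp(−s²/(2ν²)) = o(1).

### 6.3 Frequent Errors Cannot Have Many Common Remedies

This subsection concerns the true model. For a ranking σ, let σ(c) be the position of constraint c, and let d be the first position where σ differs from the target (d = ∞ if there is none). A step with noisy ranking σ and input i is *exposed* if d ≤ h and n_{d−1}(i) ≥ 2.

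(13) LEMMA 3. *W.h.p. the following holds for all t ≤ T and all w ≥ s. Suppose that at least s constraints are W on every pair that has had at least w errors by time t. Then the number of errors plus the number of exposed steps up to time t is at most ℓ¹⁸w.*

*Proof.* Call a pair, or an error on it, *deep* if its loser survives C₁, …, C_h, and *shallow* otherwise. Shallow errors occur only in exposed steps. There are at most KU_h = O(ℓ¹³) deep pairs. Put δ = ℓ^{−5}.

*Step 1: The ideal drift.* The optimal candidate violates the constraint in position k exactly when all survivors of the earlier positions do. Under any fixed ranking, the expected number of outputs that violate the constraint in position k is therefore Mπ − H(k), where

 H(k) = Σ_i E[π − π^{n_{k−1}(i)}].

We have 0 ≤ H(k) ≤ u_{k−1}. Also H(k) − H(k + 1) ≥ κp·u_{k−1}, because an undecided input is decided with probability at least κ, and this raises π^n by at least p.

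Let σ* arise from σ by moving C₁, …, C_h to the top, in that order. If d ≤ h, define

 ψ_c = (H(σ*(c)) − H(σ(c)))/M and z = u_{d−1}/M.

If d > h, put ψ = 0 and z = 0. Identifying constraints with their target positions, we have (14).

(14) a. |ψ_c| ≤ 1 and Σ_c |ψ_c| = O(z).
  b. ψ_c ≤ 0 for c > h.
  c. Σ_{c≤h} (h + 1 − c)ψ_c ≥ κpz.
  d. Σ_c θ̃_c ψ_c ≤ 0, where θ̃ are the noisy values that produced σ.

For (a), the rankings σ and σ* share their first d − 1 positions, and Σ_{k≥d} H(k) = O(u_{d−1}) by (7). For (b), these constraints can only move down in σ*. The sum in (c) is the sum of the partial sums ψ₁ + … + ψ_k for k ≤ h. All of these are nonnegative, and the one with k = d is at least (H(d) − H(d + 1))/M. Statement (d) is the rearrangement inequality.

*Step 2: The actual drift.* Let o_σ(i) be the output for i under σ. Let S_c(σ) be the sum of the updates to θ_c over all inputs on which σ makes a shallow error. I claim that w.h.p., for all σ and c,

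(15) |S_c(σ)/M − ψ_c| ≤ δz.

Both sides vanish if d > h, so let d ≤ h. Compare S_c(σ) with

 S′_c(σ) = Σ_i [v_c(o_σ(i)) − v_c(o_{σ*}(i))].

If o_σ(i) survives C₁, …, C_h, it equals o_{σ*}(i), and input i contributes 0 to both sums. The contributions also agree if o_{σ*}(i) is the winner. In the remaining case, n_{d−1}(i) ≥ 3 and n_h(i) ≥ 2. By (8), the expected number of such inputs is

 O(ρ^{d−1}(1 − κ)^{h−d+1}) u_{d−1} = N^{−Ω(1)} u_{d−1}.

By Markov's inequality, w.h.p. their number is o(δu_{d−1}) for every d ≤ h.

For fixed σ and c, the sum S′_c(σ) has mean Mψ_c. Its terms are independent and bounded, and they vanish unless n_{d−1}(i) ≥ 2. Its variance is thus at most u_{d−1}. Since u_{d−1} ≥ ℓ¹³, Bernstein's inequality bounds the probability of a deviation of δu_{d−1}/2 by exp(−Ω(ℓ³)).

To cover all σ, take D = O(ℓ) with u_D ≤ 1. There are exp(O(ℓ²)) ordered lists of D constraints, and w.h.p. each leaves fewer than ℓ³ inputs undecided. The first D positions of σ determine those of σ*. They therefore determine S′_c(σ) to within 2ℓ³ and Mψ_c to within 2, and both amounts are o(δu_{d−1}). A union bound over c and one completion of each list proves (15).

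*Step 3: Accumulation.* Let φ and Z be the sums of ψ and z over the steps up to time t. Consider a martingale with increments bounded by 2 and accumulated conditional variance V_t. Except with probability 2exp(−ℓ²), its absolute value stays below δV_t + ℓ²/δ at all times. This is the maximal inequality for the supermartingales exp(±δ·martingale − δ²V_t).

Given σ, a step is exposed with probability at most 2z, by (9). The shallow update to θ_c therefore has conditional variance at most 2z. Using (15), we obtain w.h.p., for all t and c:

(16) The shallow updates to θ_c add up to within ε = 3δZ + ℓ⁷ of φ_c. The number of exposed steps is at most 3Z + ℓ⁷.

*Step 4: Deep errors control Z.* Fix t ≤ T, and let A_deep be the number of deep errors by then. In every step up to t, each noisy value is within ω = ε + A_deep + s of the current φ_c. By (14a,d), that step increases Σ_c φ_c² by at most O(ωz). Hence Σ_c φ_c² = O(ωZ).

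By (14c) and the Cauchy–Schwarz inequality, κpZ ≤ h^{3/2}(Σ_c φ_c²)^{1/2}. So Z = O(ℓ³ω). Since δℓ³ = o(1), this gives

(17) Z = O(ℓ³(A_deep + s)).

*Step 5: Counting deep errors.* Call a pair *heavy* if it has had at least w errors by time t, and assume that s constraints are W on all heavy pairs. By (14a,b), the values φ_c with c > h never increase, and Σ_c |φ_c| = O(Z). So one of these s constraints, say c* > h, has φ_{c*} ≥ −δZ throughout.

Consider the last error up to time t on a deep pair e, and let A′ deep errors precede it. Let c be the highest constraint beyond C_h in that evaluation. The loser ties with the winner on C₁, …, C_h and beats it, so c is not W on e. Just before this error, therefore,

 θ_c ≤ ε + A′ − (α_e − 1) and θ_{c*} ≥ −ε − δZ + A′ − 2KU_h w.

Here α_e is the number of errors on e by time t. The last term accounts for the deep pairs that are not heavy. The noise bound gives θ_c ≥ θ_{c*} − 2s, so α_e = O(δZ + ℓ¹³w).

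There are only O(ℓ) heavy pairs. Indeed, the probability that some k constraints all prefer one fixed candidate to another in each of k tableaux is at most (NMK²)^k p^{k²}. This is o(1) when k is a large multiple of ℓ.

Summing over the deep pairs gives A_deep = O(ℓδZ + ℓ¹⁴w). Since ℓ⁴δ = o(1), (17) yields A_deep = O(ℓ¹⁴w) and Z = O(ℓ¹⁷w). The lemma follows from (16). ∎

By Lemma 1, Lemma 3 holds in the null model as well.

### 6.4 The Learner without the Sound Constraints

From now on we work in the null model, with the head and the winners fixed. The tail columns are independent draws from P. The *reduced learner* runs (2) with the sound constraints deleted, on the same inputs and with the same noise as the full learner. Ties between candidates, if any, are broken in a fixed order.

Call α *sparse* if its entries are nonnegative integers with sum at most s⁵.

(18) LEMMA 4. *W.h.p. the following holds for every sparse α, every x with F_α(x) ≥ s⁶/N, every input i on which α vanishes, and every block for i. At least κNF_α(x)/4 unsound constraints have that block and satisfy Y_α ≤ x.*

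*Proof.* By the independence of blocks and Lemma 2, a column qualifies with probability at least (κ − 2s^{−30})F_α(x). The expected count is thus at least κNF_α(x)/2. By Chernoff's bound, the count is too small with probability at most exp(−κs⁶/16). Only integers x between 0 and 2s⁵ matter, so there are exp(O(s⁵ℓ)) cases. ∎

Call α *safe* if, for every x, at most s^{−15}NF_α(x) sound constraints satisfy Y_α ≤ x.

We need safety for a short list of vectors. The *early vectors* are the reduced learner's error counts α after fewer than s³ errors. The first *checkpoint* comes after s³ errors. A checkpoint at A errors is followed by one at A + ⌈A/s²⌉ errors. There are at most 2s³ + 1 checkpoints by time T.

At each checkpoint, draw s⁵ pairs independently from the distribution α/A, and let α̃ count the draws. By Hoeffding's inequality, w.h.p. at all checkpoints,

(19) |Y_α̃(v_c)/s⁵ − Y_α(v_c)/A| ≤ s^{−2} for all N constraints c, and α̃_e ≥ s⁴/2 whenever α_e ≥ A/s.

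(20) LEMMA 5. *W.h.p. the early vectors and the vectors α̃ are all safe, and remain so when the entries of any one input are set to zero.*

*Proof.* The list contains at most (3s³ + 1)(s⁵ + 1) ≤ s⁹ different vectors. Condition on which constraints are sound, on the unsound columns, on the inputs and noise, and on the draws. This fixes the list. The sound columns remain independent draws from P conditioned on soundness. By Markov's inequality, w.h.p. there are at most sN·P(sound) of them.

Fix α on the list and an integer r between 0 and ⌈log₂ N⌉. Take the largest set of the form {Y_α ≤ x} that has probability at most 2^{−r}. By Lemma 2, the expected number of sound constraints in it is at most 3s^{−29}N2^{−r}. Except with probability 6s^{−14}, their number is below s^{−15}N2^{−r−1}.

For the last r, this means that there are none. Together these bounds imply safety. A union bound over r and the list gives a failure probability of O(ℓs^{−5}). ∎

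### 6.5 Restoring the Sound Constraints

For a given input, divide the tail into at most 2^K *classes* according to their blocks in its tableau. The highest member of a class in an evaluation is its *leader*. The other members cannot affect the output. If all leaders are unsound, the two learners therefore produce the same output and make the same update. We show that w.h.p. they agree up to time T.

*Before the first checkpoint.* Suppose the learners have agreed so far. Let i be the next input, and let β be the current early vector with the entries of i set to zero. By (6), the values within a class equal a constant minus Y_β.

Assume the conclusion of Lemma 4 and the safety of β; both depend only on the language, the past, and i. If a sound constraint has Y_β ≤ x, safety gives F_β(x) ≥ s¹⁵/N, so Lemma 4 applies. Hence:

(21) Among the members of a class whose values reach any given threshold, the sound ones number at most 4/(κs¹⁵) times the unsound ones.

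Condition on the noisy values of the head, and on the unordered set of noisy values in each class. Within a class, the probability of being the leader is a nondecreasing function of θ_c. The reason is that an assignment of noisy values θ̃_c has likelihood proportional to exp(Σ_c θ_c θ̃_c/ν²). This does not decrease when the largest noisy value is swapped to a constraint with a higher value. Summing (21) over thresholds, the conditional probability that some leader is sound is at most 2^K·4/(κs¹⁵) ≤ s^{−14}.

Call a step *critical* if it is exposed for the full learner or has n_h(i) ≥ 2. The conditioning determines whether the step is critical. In any other step, a common initial part of the head decides the input, and both learners produce the winner.

W.h.p. at most s⁴ critical steps occur up to the first checkpoint, the first disagreement, or time T, whichever comes first. Lemma 3 with w = s³ bounds the exposed ones by ℓ¹⁸s³ + 1. For the others, note that by (10) the reduced learner errs with probability at least 1/M in each step. She reaches the first checkpoint within Ms³ steps on average, and so meets inputs with n_h(i) ≥ 2 only O(ℓ¹³s³) times on average.

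A disagreement in this phase therefore has probability at most s⁴s^{−14} + o(1).

*From one checkpoint to the next.* Suppose the learners agree up to a checkpoint with A ≥ s³ errors. Let B = {e : α_e ≥ A/s}, so that |B| ≤ s. Since A > ℓ¹⁸A/s, Lemma 3 shows that fewer than s constraints are W on all of B. Apply Lemma 4 to the indicator vector of B, with x = 0. It follows that a random column is W on all of B with probability below s⁶/N.

Fix an input i. Let B′ be B without the pairs of i, and let β be α̃ with the entries of i set to zero. A random column is W on all of B′ with probability at most s⁶/(κN).

If a column is not W on some e ∈ B′, replace its block in that tableau by the best block. By (19), this lowers Y_β by at least s⁴/2. For each e, the columns sent to a given column have at most 1/κ times its probability. Therefore

(22) F_β(x) ≤ (s/κ) F_β(x − s⁴/2) + s⁶/(κN).

Now let c be any sound constraint, and put x = Y_β(v_c). Safety gives F_β(x) ≥ s¹⁵/N, so (22) gives F_β(x − s⁴/2) ≥ s⁶/N. By Lemma 4, some unsound c′ in the class of c has Y_β(v_{c′}) ≤ Y_β(v_c) − s⁴/2. The two constraints have the same block for i, so this also holds with α̃ in place of β. By (6) and (19),

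 θ_{c′} − θ_c ≥ A/(2s) − 2A/s².

The errors up to the next checkpoint change this difference by at most 4A/s². It stays above A/(3s), which exceeds 2s, so the noise cannot reverse it. No sound constraint is a leader for any input, and the learners agree up to the next checkpoint or time T.

*Testing.* Take any grammar held by the full learner up to time T. The highest tail constraint in a test is the leader of its class, for any fixed input. It is unsound with probability 1 − o(1), uniformly in time. Before the first checkpoint this follows from (21), with or without noise. Afterward it follows from the gap of more than 2s.

By (10), at least g inputs are then mapped wrongly. So the expected number of wrong inputs is at least g/2. Lemma 1 carries this conclusion back to the true model, and Theorem 1 follows with γ = η/32. ∎

## 7 Earlier Work on the Convergence of the GLA

Keller and Asudeh (2002) pointed out that the GLA had no convergence proof, and Pater (2008) found languages on which it fails. Magri (2012) analyzed that failure and proved convergence for a variant with calibrated promotion. His analysis represents ranking values as nonnegative combinations of update vectors, as I do here. These results concern particular languages or worst cases. The evidence about typical languages that I know of consists of the simulations by Boersma and Pater (2008) and Boersma (2009).

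Several tools above are borrowed:

- Step 4 of Lemma 3 adapts the perceptron argument (Novikoff 1962).
- Lemma 1 is a planting argument of the kind used for random constraint satisfaction (Achlioptas and Coja-Oghlan 2008).
- The sampling in (19) is Maurey's method (Pisier 1981).
- The first step of Theorem 2 is a version of the fact that random sign polytopes contain large balls (Giannopoulos and Hartzoulaki 2002).

Kivinen, Warmuth, and Auer (1997) showed that irrelevant features slow down additive learners of linear classifiers. Theorem 2 shows that under strict domination they can put every accurate grammar out of reach.

## 8 Implications for Work That Uses the GLA

Simulations of acquisition usually contain only the constraints relevant to one phenomenon, whereas the child is supposed to rank the whole constraint set. For Variationist EDCD this simplification does not affect eventual success. For the GLA it can, as Theorem 2 shows. Success with a small constraint set therefore does not by itself establish that the GLA would learn the same pattern with a larger one.

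Theorem 1 has four limits.

1. It is asymptotic, and the constant γ from the proof is very small. It does not say at what size failure becomes common.
2. It assumes binary constraints with independent marks. Theorem 2 allows multiple violations, but Boersma's random languages with multiple violations remain open.
3. It leaves open whether the learner converges after more than exp(N^γ) steps.
4. The failure concerns few inputs. Deep errors occur on only O(ℓ¹³) inputs, so (16) and (17) give w.h.p. O(ℓ¹⁶t/M + ℓ³s) errors by time t ≤ T. A measure of overall accuracy would therefore count this learner as nearly perfect.

## 9 Conclusion

On random languages with binary constraints, boundedly many candidates, and polynomially related numbers of inputs and constraints, the probability that the GLA finds a correct grammar in polynomial time tends to zero. When many inputs depend only on a few narrowly applicable constraints each, enough irrelevant random constraints prevent it from ever doing appreciably better than chance on those inputs. Both failures arise because a ranking value lets winner-preferring marks offset loser-preferring ones. Variationist EDCD learns all of these languages from polynomially many data on average.
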